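# One Randomized Week and No-Offer History Price Bounded Incentive Plans for Mixed-Logit Riders

Claude

*Autonomous unpublished manuscript*

## Abstract

Delivery platforms must price incentive plans for many windows, rules and budgets. They would like to use no-offer history and a short pilot in place of a long randomized trial. We prove that one randomized week is enough, at every accuracy, for mixed-logit riders. Each rider has her own arbitrary law of weekly trajectories and her own unknown sensitivity in $[0,1]$, and an offer tilts her law exponentially in the payment. We assume that weeks are independent given the rider and that some recorded score has no ties.

For plans paying at most $b$, the pilot offers a prize $4b$ for beating one of the rider's own past weeks and records one bit. With $O(e^{5b}\log^2(1/\varepsilon))$ weeks of history per rider, it prices any $M$ plans within $\varepsilon$ from $O\big((1+b+\log\log(1/\varepsilon))^2\varepsilon^{-2}\log M\big)$ riders. Up to the first factor, this many can be necessary even when every rider's response to every plan is revealed.

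We also show that the history is needed. An adaptive trial with capped payments that sees each rider for $k$ weeks has worst-case error at least $\frac12\tanh(b/4)^k$, unless it uses $\Omega(M)$ randomized rider-weeks. A pilot with $k+2$ weeks of history and one randomized week approaches this exact floor at a cost logarithmic in $M$. For fixed $k$, pricing attendance thresholds on all windows of $n$ days to inverse-polynomial accuracy can take $\Omega(2^n)$ randomized rider-weeks.

## 1 Introduction

A delivery platform raises its supply of riders by promising a reward for reaching a tier of completions or active days. An operator asks for such a plan by naming a population, a window of days, a payment rule and a budget. To answer, the platform needs the expected payment and uplift of every candidate plan. A horizon of $n$ days has $2^n$ windows, and riders may respond differently to each. A trial with one arm per candidate is therefore out of reach, while weeks without any offer are recorded for free.

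Wu et al. (2026) propose to reweight no-offer history until it matches a few moments of a short pilot, and they report good results on controlled response laws. Their analysis leaves three questions open. Their loss bound contains a synthetic term that does not decrease with more data, so it does not show that history can replace a trial at a prescribed accuracy. Their comparison with a full trial is between two upper bounds, so it does not exclude that a cleverer trial could do without history. And their budget guarantee needs a cost error that the planner does not know.

We answer these questions for riders who follow the logit model, with no restriction on how riders differ. The obstacle is that history says nothing about a rider's sensitivity to money, and one randomized week gives only a noisy glimpse of it. The sensitivity enters the response nonlinearly and may be correlated with the rider's habits in any way. Our estimator recovers neither the sensitivity nor the habits. It uses an identity that writes the response to any bounded plan as a signed average of responses to single prizes placed at quantiles of the rider's own history.

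**Contributions.** Results (i)–(iii) use the logit model and the tie-free score of Section 2.

(i) We give a one-week pilot, chosen before any request is known, that prices every plan with bounded payments at nearly the full-information rate. The history it needs is polylogarithmic in the accuracy and exponential in the payment bound. Its error is known in advance, which certifies the budget (Section 3).

(ii) We find the exact error floor of trials with $k$ weeks per rider. At a given accuracy, this determines to within four weeks how long riders must be observed for the cost to be logarithmic in the number of plans. Only one of those weeks has to be randomized (Section 4).

(iii) We prove an exponential lower bound for threshold plans on windows. It holds for all adaptive trials with capped payments and a fixed number of weeks per rider (Section 4).

(iv) We extend the logarithmic dependence on the number of plans, with a slower rate, to fixed-prize ladders whose response is an unknown Lipschitz function of the rider's no-offer tier probabilities (Section 5).

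## 2 Riders, requests and the rank pilot

**Riders.** Let $\mathcal Z$ be any measurable space of weekly trajectories, and write $p(h)=\int h\,dp$. A *plan* is a bounded measurable payment $g:\mathcal Z\to[0,\infty)$, and $g=0$ is a week without an offer. A rider's *type* is $\theta=(p,\beta)$, where $p$ is her no-offer law on $\mathcal Z$ and $\beta\in[0,1]$ is her sensitivity. The upper bound on $\beta$ fixes the unit of money. Types are drawn independently from an unknown, unrestricted population $\Pi$.

**(A1) Logit response.** Given the type and everything observed earlier, a week under plan $g$ has law
$$q_{\theta,g}(dz)=\frac{e^{\beta g(z)}\,p(dz)}{p(e^{\beta g})}.$$

**(A2) A score without ties.** There is a known statistic $Y:\mathcal Z\to\mathbb R$, such as time online, whose law under each rider's $p$ has no atoms.

For $\beta>0$, the law in (A1) maximizes $q(g)-\beta^{-1}\mathrm{KL}(q\Vert p)$, so it describes a rider who pays a relative-entropy cost to change her habits (Hébert, 2018). Across riders it is a mixed logit over trajectories (McFadden and Train, 2000). It differs from the correction of Wu et al. (2026), which tilts a whole layer in two features. Here each rider tilts in the payment, and the population's response is in general not a tilt of its no-offer law.

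**Requests.** Fix a payment bound $b>0$. An *entry* is a plan $g:\mathcal Z\to[0,b]$ together with an outcome $h:\mathcal Z\to[0,1]$. Its value is
$$\tau(g,h)=\mathbb E_\Pi\, q_{\theta,g}(h).$$
Award probabilities are entries, expected payment is $b\,\tau(g,g/b)$, and uplift is $\tau(g,h)-\tau(0,h)$.

A *table* is a list of $M$ entries chosen independently of the data. We *price it within* $\varepsilon$ if we estimate all its entries within $\varepsilon$. All windows of $n$ days, combined with all $d$-tier ladders having $K$ threshold–reward pairs per tier, give $\log M=O(n+d\log K)$.

In our upper bounds, $g$ and $h$ may also depend on a pre-offer covariate. This could be a city, or a layer formed from earlier weeks that the estimator does not use. The proofs simply condition on it along with $\theta$. Subpopulations and portfolios with one plan per layer are thus covered.

**The rank pilot.** The design has one parameter $\ell\ge2$. For $1\le j<\ell$ put $\mu_j=1/j+1/(\ell-j)$, and let $|\mu|=\sum_j\mu_j$. For each rider:

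1. Draw a rank $J$ with $\Pr(J=j)=\mu_j/|\mu|$.
2. Set her tier at the $J$-th largest score among $\ell-1$ of her no-offer weeks.
3. For one week, offer the prize $s=4b$ for exceeding the tier, and record the award indicator $I$.

**Why one bit serves every plan.** Let $\sigma$ be the logistic function. If a tier has no-offer log-odds $u$, the rider wins the prize with probability $\sigma(s\beta+u)$. From a separate block of her history we compute, for each entry, a function $F$ such that $F(\beta)$ is almost unbiased for $q_{\theta,g}(h)$. We cannot evaluate it, because $\beta$ is unknown. However, $F$ is built to be analytic, bounded and decaying in a complex strip, and this gives
$$F(\beta)=\int_{\mathbb R}\xi(u)\,\sigma(s\beta+u)\,du,\qquad \xi(u)=\frac1\pi\operatorname{Im}F\Big(\frac{-u+i\pi}{s}\Big).\tag{1}$$
The right side is linear in award probabilities, and the weight $\xi$ does not involve $\beta$. The rank pilot spreads $u$ roughly uniformly over a long interval, so a weighted award indicator can take the place of $F(\beta)$.

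## 3 Pricing every plan from one randomized week

Below, $C$ denotes an absolute constant and $C_b$ a constant depending only on $b$. Their values may change from line to line.

**Theorem 1 (One week at nearly the full-information rate).** *Assume (A1) and (A2). Let $b>0$, $0<\varepsilon\le1/4$, $0<\delta<1$ and $\Lambda=1+b+\log\log(1/\varepsilon)$. There is a rank pilot, depending only on $b$ and $\varepsilon$, and an estimator that together use at most $Ce^{5b}\log^2(1/\varepsilon)$ no-offer weeks per rider and have the following properties.*

*(i) Accuracy. For every population and every table of $M$ entries,*
$$N\ \ge\ C\,\Lambda^2\,\varepsilon^{-2}\log(2M/\delta)$$
*riders suffice to price the table within $\varepsilon$ with probability at least $1-\delta$.*

*(ii) Misspecification. Suppose no-offer weeks follow (A1), but under each plan with payments in $[0,4b]$ a rider's law is only within total variation $\gamma(\theta)$ of $q_{\theta,g}$. Then (i) holds for the true entries with error $\varepsilon+C\Lambda\,\mathbb E\gamma(\theta)$.*

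The proof is in Appendix A. Neither the history length nor $N$ depends on the size of $\mathcal Z$. No smoothness of $\Pi$ is needed, and $\beta$ need not be independent of $p$.

**What cannot be improved.** Order $\varepsilon^{-2}\log M$ riders can be necessary, for small $\varepsilon$, even if each rider's type is revealed. Let each rider repeat one attendance pattern in $\{0,1\}^M$ whose coordinates are drawn independently. Pricing the $M$ daily attendance rates is then the estimation of $M$ coin biases in the maximum norm, for which this lower bound is standard (Tsybakov, 2009, Chapter 2).

The randomized week cannot be dropped either. Populations with the same $p$ and with $\beta=0$ or $\beta=1$ have the same histories. For a prize $b$ on an event of no-offer probability $\sigma(-b/2)$, their award probabilities differ by $\tanh(b/4)$.

**Idle weeks.** Suppose riders sometimes do not work, and (A2) holds only conditionally on working. One can rank working weeks only and keep the offer open until the first working week. Conditioning commutes with tilting, so the proof of part (i) is unchanged.

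**Corollary 1 (Certified plans on request).** *In the setting of Theorem 1(i), let the table contain the entries for the per-rider spend $c$ and uplift $v$ of finitely many portfolios. With probability at least $1-\delta$, the following holds simultaneously for every outcome in the table, every subset of the portfolios and every budget band $[B_-,B_+]$. Suppose some portfolio in the subset has true spend in $[B_-+2b\varepsilon,\,B_+-2b\varepsilon]$, and let $V$ be the best uplift of such a portfolio. Maximize estimated uplift over the subset, subject to estimated spend in $[B_-+b\varepsilon,\,B_+-b\varepsilon]$. The chosen portfolio has true expected spend in $[B_-,B_+]$ and uplift at least $V-2\varepsilon$.*

*Proof.* Spends are estimated within $b\varepsilon$. Hence the chosen portfolio is feasible, and the portfolio attaining $V$ is among those considered. Uplifts are estimated within $\varepsilon$ up to a common baseline, which cancels in the comparison. ∎

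This is the perturbation argument of Wu et al. (2026, Proposition 1). The difference is that its error is now known before the pilot and can be made arbitrarily small.

## 4 A short pilot versus a long trial

A *$k$-week trial with cap $H$* observes an arbitrarily large finite pool of riders, each for at most $k$ weeks including history. In each of these weeks it may offer any plan with payments in $[0,H]$, whether or not the plan is in the table. It may randomize, visit riders in any order and adapt to all earlier observations. Its *size* $N$ is an upper bound on the number of rider-weeks that carry an offer, so no-offer weeks are free. A design that treats every rider-week as a separate rider has $k=1$, however much pooled history it holds.

**Theorem 2 (The exact value of a week).** *Let $b>0$, $k\ge1$ and $t=\tanh(b/4)$.*

*(i) Upper bound. Assume (A1) and (A2), and let $0<\varepsilon\le1/4$ and $0<\delta<1$. There is a pilot with $k+2$ no-offer weeks and one randomized week per rider, offering a single prize of at most $b$, with the following property. From*
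$$N\ \ge\ (2^k/\varepsilon)^{C_b}\log(2M/\delta)$$
*riders, it prices any table of $M$ entries within $\frac12t^k+\varepsilon$ with probability at least $1-\delta$. If the sensitivities are known, $k$ no-offer weeks per rider suffice without a pilot.*

*(ii) Lower bound. On a horizon of $M\ge2$ days, let plan $j$ pay $b$ for being active on day $j$. For every $k$-week trial with cap $H$ and size $N\le M/(648H)$, there is a population satisfying (A1) and (A2), with $\beta=1$, on which some award probability is misestimated by at least $\frac12t^k$ with probability at least $1/3$. Likewise, if the trial must choose the plan with the largest uplift in activity on its paid day, then on some such population it loses at least $\frac12t^k$ with probability at least $1/3$.*

The proofs are in Appendices B and C. For $b=1$ the floor is about $0.122$ with one week, $0.030$ with two and $0.0018$ with four.

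**History can replace all weeks but one.** Fix $\varepsilon<\min\{t/2,1/4\}$ and put
$$k^\star=\left\lceil\frac{\log(1/(2\varepsilon))}{\log\coth(b/4)}\right\rceil .$$
With fewer than $k^\star$ weeks per rider, accuracy $\varepsilon$ requires size $\Omega(M/H)$ in the worst case, even if every week is randomized. Now apply part (i) with $k=k^\star+1$ and tolerance $(1-t)\varepsilon$. It reaches accuracy $\varepsilon$ with $k^\star+4$ weeks, only one of them randomized, and size $\varepsilon^{-C_b}\log(2M/\delta)$. Theorem 1 spends more history to bring this exponent down to two.

The table in part (ii) has as many days as plans. The next result shows that the windows of a short horizon are already hard.

**Theorem 3 (Windows).** *On a horizon of $n$ days, for each window $W$ of odd size, let plan $W$ pay $b$ for being active on a majority of the days in $W$. Let $1\le w\le n$, and let $M_w$ count these windows of size at most $w$. For every $k$-week trial with cap $H$ and size $N\le e^{-kH}M_w/324$, there is a population satisfying (A1) and (A2), with $\beta=1$, on which some award probability is misestimated by at least*
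$$\Big(\frac{1-e^{-b}}{9\sqrt w}\Big)^{k+1}$$
*with probability at least $1/3$.*

Fix $b$, $k$ and $H$. Taking $w=n$ gives $M_w=2^{n-1}$. An accuracy of order $n^{-(k+1)/2}$ then needs $\Omega(2^n)$ randomized rider-weeks. Theorem 1 reaches the same accuracy with polynomially many, using $O(\log^2n)$ weeks of history.

The gap also appears at a fixed accuracy $\varepsilon$. A $k$-week trial needs size $\Omega(n^w)$ for every odd $w<\frac1{81}(1-e^{-b})^2\varepsilon^{-2/(k+1)}$, while the size of the rank pilot is linear in $n$.

## 5 Transfer beyond the logit response

The fast rates above use the logit form. The logarithmic dependence on $M$ holds more widely. A *$d$-tier ladder* is a partition $A_0,\dots,A_d$ of $\mathcal Z$ together with a vector $R$ of fixed prizes from a finite set $\mathcal R$. We replace (A1) by the following assumption.

**(A1′) Response through tier probabilities.** Given the rider, no-offer weeks are independent with law $p$. Given the rider and the past, a week under a ladder has law
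$$\sum_{j=0}^d\psi_j(a,R)\,p(\cdot\mid A_j),\qquad a=(p(A_0),\dots,p(A_d)).$$
The map $\psi(\cdot,R)$ from the probability simplex to itself is unknown and specific to the rider. It is $L$-Lipschitz in the $\ell_1$ norm, and $\psi_j(a,R)=0$ when $a_j=0$.

The prizes may enter in any way, so the rider's utility for money need not be linear. Her effort may also rise and fall with her no-offer chance of reaching a tier.

**Proposition 1.** *Assume (A1′) and (A2), and let $0<\varepsilon\le1/4$ and $0<\delta<1$. There is a constant $C_{d,L}$ and a one-week pilot, independent of the table, that uses at most $C_{d,L}\varepsilon^{-2}$ no-offer weeks per rider and has the following property. From*
$$N\ge C_{d,L}\,|\mathcal R|\,\varepsilon^{-(d+2)}\log(2M/\delta)$$
*riders, it prices any $M$ entries of $d$-tier ladders within $\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix D.

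## 6 Related work

The question and the idea of reweighting history come from Wu et al. (2026). Kallus et al. (2018) and Athey et al. (2020) combine experiments with observational data to study treatments that the experiment contains. Our pilot need not contain any of the plans it prices.

Georgiadis and Powell (2022) and Zuo (2024) extrapolate across contracts within structured effort models. Without such structure, the cost of learning contracts grows exponentially with the number of outcomes (Zhu et al., 2023; Ai et al., 2026).

The closest statistical work concerns average effects in short panels. Chernozhukov et al. (2013) obtain identified sets that shrink exponentially with panel length. Davezies et al. (2021) give sharp bounds and polynomial-approximation estimators for the binary logit with a common slope. Beyhum et al. (2026) treat general nonlinear panels, including a random-coefficient example with repeated observations at both covariate values. That $k$ repetitions reveal $k$ moments of an individual probability also underlies Tian et al. (2017) and de Paula and Tamer (2026). With known sensitivity, our task is a form of bias reduction for self-normalized importance sampling (Cardoso et al., 2022).

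Geometric decay of bias is therefore not new in itself. Our contribution is to handle an unknown individual sensitivity from a single treated period, for all bounded plans on an arbitrary outcome space, and to prove lower bounds against adaptive trials.

Several tools are classical. Equation (1) is Stieltjes inversion (Widder, 1941), applied here to the weights of rejection sampling. Lemma 2 uses the genuine Bernstein–Durrmeyer operator (Goodman and Sharma, 1991). The lower bounds combine moment-matched priors, as in Wu and Yang (2016), with the orthogonality argument of statistical-query theory (Blum et al., 1994).

## 7 Conclusion

For mixed-logit riders with a tie-free score, one randomized week and each rider's own history price any table of bounded plans at nearly the full-information rate. A trial that sees each rider too briefly cannot match this in the worst case, however it adapts. The results suggest keeping pilot outcomes linked to individual histories, and randomizing the rank of the pilot tier.

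The guarantees assume stable types, independent weeks, no interference between riders and no manipulation of history. The history bound is exponential in $b$, the constants are not optimized, and we have not tested the design on rider records. Whether the rate of Theorem 1 holds for purely discrete trajectories remains open.

## A The rank pilot: proof of Theorem 1

**Averaging over riders.** All our upper bounds end with the median of means. Suppose each of $M$ per-rider statistics has second moment at most $V\ge1$. Form an odd number, at least $8\log(2M/\delta)$, of blocks of at least $16V/\varepsilon^2$ riders. By Chebyshev's inequality, a block mean is within $\varepsilon/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $M$ medians are within $\varepsilon/2$ with probability at least $1-\delta$. So it suffices to construct statistics with bias at most $\varepsilon/2$ and to bound $V$.

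**Lemma 1 (History weights in a strip).** *Fix an entry $(g,h)$ and no-offer weeks $Z_1,\dots,Z_k$ of one rider, with $k\ge3$. Define*
$$\rho_j(\zeta)=\frac{e^{\zeta(g(Z_j)-b/2)}}{4\cosh(b\zeta)},\qquad F(\zeta)=\sum_{j=1}^kh(Z_j)\,\rho_j(\zeta)\prod_{l<j}\big(1-\rho_l(\zeta)\big).$$

*(a) $\big|\mathbb E[F(\beta)\mid\theta]-q_{\theta,g}(h)\big|\le\exp(-ke^{-3b/2}/4)$.*

*(b) For every realization of the weeks, Eq. (1) holds for all real $\beta$ with $s=4b$, and $\int\xi^2\,du\le105\log k$.*

*Proof.*

*Step 1: bias.* For $\beta\in[0,1]$ we have $e^{-3b/2}/4\le\rho_j(\beta)\le1/2$. Let $\bar\rho=\mathbb E[\rho_1(\beta)\mid\theta]$. Since $\rho_1(\beta)$ is proportional to $e^{\beta g(Z_1)}$, we have $\mathbb E[h(Z_1)\rho_1(\beta)\mid\theta]=\bar\rho\,q_{\theta,g}(h)$. Independence of the weeks gives
$$\mathbb E[F(\beta)\mid\theta]=q_{\theta,g}(h)\,\big(1-(1-\bar\rho)^k\big),$$
which proves (a).

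*Step 2: bounds in the strip.* The function $F$ is holomorphic for $|\operatorname{Im}\zeta|<\pi/(2b)$ and real on the real axis. Let $\zeta=x+iy$ with $|y|\le\pi/(4b)$. Then
$$|2\cosh(b\zeta)|^2=2\cosh(2bx)+2\cos(2by)\ge e^{2b|x|},$$
and $|\arg\cosh(b\zeta)|=|\arctan(\tanh(bx)\tan(by))|\le\pi/4$. The numerator of $\rho_j$ has modulus at most $e^{b|x|/2}$ and argument at most $\pi/8$ in absolute value. Hence
$$|\rho_j|\le\tfrac12e^{-b|x|/2},\qquad|\arg\rho_j|\le3\pi/8 .$$
Since $2\cos(3\pi/8)>3/4$, we get $|1-\rho_j|^2\le1-\frac34|\rho_j|+|\rho_j|^2\le1-\frac14|\rho_j|$. Thus $|1-\rho_j|\le1-|\rho_j|/8$. The sum $\sum_j\frac{|\rho_j|}8\prod_{l<j}(1-\frac{|\rho_l|}8)$ telescopes to at most one, so
$$|F(\zeta)|\le\min\{8,\ ke^{-b|x|/2}\}.$$
Therefore $|\xi(u)|\le\pi^{-1}\min\{8,ke^{-|u|/8}\}$. Splitting the integral at $|u|=8\log k$ gives
$$\int\xi^2\,du\le\pi^{-2}(1024\log k+8)\le105\log k .$$

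*Step 3: inversion.* Let $G(\omega)=F(\omega/s)$ and fix a real $x_0$. In the strip $|\operatorname{Im}\omega|\le\pi$, the function $G(\omega)/(1-e^{\omega-x_0})$ is holomorphic except at $x_0$, where its residue is $-G(x_0)$. Integrate it around a long rectangle filling the strip. The vertical sides vanish in the limit by Step 2, leaving
$$\int_{\mathbb R}\frac{G(v-i\pi)-G(v+i\pi)}{1+e^{v-x_0}}\,dv=-2\pi i\,G(x_0).$$
The numerator equals $-2i\operatorname{Im}G(v+i\pi)$. Setting $u=-v$ and $x_0=s\beta$ gives Eq. (1). ∎

The pilot cannot choose $u$ exactly, because it sets the tier from finitely many weeks. The next lemma undoes this smoothing.

Identify a function of $a\in(0,1)$ with a function of $u$ through $a=\sigma(u)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(du)$. Let $\mathcal P_m$ be the space of polynomials in $a$ of degree at most $m$ that vanish at $0$ and $1$, and let $\mathsf P_m$ be the orthogonal projection onto it. Put $(Tf)_j=\mathbb Ef(a)$ for $a\sim\mathrm{Beta}(j,\ell-j)$.

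**Lemma 2 (Ranks in place of quantiles).** *Let $m\ge2$ and $\ell\ge2m^2$. For each $\xi\in L^2(du)$ there are weights $c_1,\dots,c_{\ell-1}$, linear in $\xi$, such that*
$$\sum_j\mu_jc_j^2\le2\|\xi\|^2,\qquad\sum_j\mu_jc_j(Tf)_j=\langle\xi,\mathsf P_mf\rangle\quad\text{for all }f\in L^2(du).$$

*Proof.*

*Step 1: the adjoint.* Give $\mathbb R^{\ell-1}$ the inner product with weights $\mu_j=\ell/(j(\ell-j))$. Since $da=a(1-a)\,du$, the Beta density gives
$$(T^*c)(a)=\sum_{j=1}^{\ell-1}c_j\binom\ell ja^j(1-a)^{\ell-j}.$$

*Step 2: the spectrum.* The Beta moments are
$$\mathbb Ea^i=\frac{j(j+1)\cdots(j+i-1)}{\ell(\ell+1)\cdots(\ell+i-1)} .$$
So for $Q\in\mathcal P_m$ of degree $i$, we have $(TQ)_j=\widetilde Q(j)$ for a polynomial $\widetilde Q$ of degree $i$. It satisfies $\widetilde Q(0)=Q(0)=0$ and $\widetilde Q(\ell)=Q(1)=0$. Hence $(T^*TQ)(a)=\mathbb E\widetilde Q(\mathrm{Bin}(\ell,a))$.

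This function lies in $\mathcal P_m$ and has degree $i$. Its leading coefficient is that of $Q$ multiplied by
$$\lambda_i=\prod_{l=0}^{i-1}\frac{\ell-l}{\ell+l}\ge1-\frac{i^2}\ell\ge\frac12 .$$
The restriction $S$ of $T^*T$ to $\mathcal P_m$ is therefore triangular in a basis ordered by degree, with eigenvalues $\lambda_2,\dots,\lambda_m$. It is also self-adjoint, so $\|S^{-1}\|\le2$.

*Step 3: the weights.* Take $c=TS^{-1}\mathsf P_m\xi$. Then $T^*c=\mathsf P_m\xi$, which is the stated identity. Also $\sum_j\mu_jc_j^2=\langle S^{-1}\mathsf P_m\xi,\mathsf P_m\xi\rangle\le2\|\xi\|^2$. ∎

**Proof of Theorem 1.**

*Step 1: the statistic.* Choose
$$k=\lceil4e^{3b/2}\log(4/\varepsilon)\rceil,\qquad\Xi=\sqrt{105\log k},$$
$$m=1+\big\lceil e^{2b}\log\big(16(1+b)\Xi/\varepsilon\big)\big\rceil,\qquad\ell=2m^2 .$$
Then $k+\ell\le Ce^{5b}\log^2(1/\varepsilon)$, and both $\log k$ and $\log\ell$ are at most $C\Lambda$. Compute $F$ and $\xi$ from $k$ no-offer weeks other than those that set the tier. With $c$ from Lemma 2, put
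$$\widehat\tau=F(0)+|\mu|\,c_J\,\big(I-J/\ell\big).\tag{2}$$

*Step 2: its conditional mean.* Given $\theta$ and $J=j$, assumption (A2) makes the no-offer probability $a$ of exceeding the tier a $\mathrm{Beta}(j,\ell-j)$ variable, with mean $j/\ell$. By (A1), the prize raises this probability by
$$D(u)=\sigma(s\beta+u)-\sigma(u)=\frac{v\,a(1-a)}{1+va},\qquad v=e^{s\beta}-1 .$$
Thus $\mathbb E[I-J/\ell\mid\theta,J=j]=(TD)_j$. Given $\theta$, the pair $(J,I)$ is independent of $Z_1,\dots,Z_k$, so
$$\mathbb E[\widehat\tau\mid\theta,Z_1,\dots,Z_k]=F(0)+\langle\xi,\mathsf P_mD\rangle .$$
Equation (1) gives $F(\beta)=F(0)+\langle\xi,D\rangle$. The two expressions differ by at most $\Xi\,\|D-\mathsf P_mD\|$.

*Step 3: polynomial approximation.* If $\beta=0$ then $D=0$. Otherwise let $\mathrm{Ch}_{m-1}$ be the Chebyshev polynomial of degree $m-1$, and put
$$R(a)=\frac{\mathrm{Ch}_{m-1}(2a-1)}{\mathrm{Ch}_{m-1}(-1-2/v)} .$$
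Since $R(-1/v)=1$, the function $D(1-R)$ belongs to $\mathcal P_m$. Since $1+2/v=\coth(s\beta/2)\ge\coth(2b)$, the denominator of $R$ has modulus at least $\frac12\coth(b)^{m-1}$. Moreover $0\le D\le1$ and $\int D\,du=s\beta$, so $\|D\|\le2\sqrt b$. It follows that
$$\|D-\mathsf P_mD\|\le\|DR\|\le4\sqrt b\,\tanh(b)^{m-1}.$$
Using $\tanh b\le\exp(-e^{-2b})$, the choice of $m$ bounds the difference in Step 2 by $\varepsilon/4$. Lemma 1(a) adds at most $\varepsilon/4$. The bias is therefore at most $\varepsilon/2$ for every type.

*Step 4: second moment.* We have $F(0)\in[0,1]$, $|I-J/\ell|\le1$ and $|\mu|\le2(1+\log\ell)$. For every type and history,
$$\mathbb E_J\big[(|\mu|c_J)^2\big]=|\mu|\sum_j\mu_jc_j^2\le4(1+\log\ell)\,\Xi^2\le C\Lambda^2 .\tag{3}$$
Hence $\mathbb E\widehat\tau^2\le C\Lambda^2$, and the median of means proves (i).

*Step 5: misspecification.* Step 4 does not use the response law. Under the hypothesis of (ii), the conditional mean of $I$ given the type, the history and $J$ changes by at most $\gamma(\theta)$. By (3) and Cauchy–Schwarz, the mean of $\widehat\tau$ given the type changes by at most $C\Lambda\gamma(\theta)$. The rider's true entry changes by at most $\gamma(\theta)$. Averaging over riders proves (ii). ∎

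## B Approaching the floor: proof of Theorem 2(i)

Put $\kappa=e^b$ and
$$f(a)=\frac{\kappa a}{1+(\kappa-1)a}.$$
When $\beta=1$, this is the award probability of a prize $b$ on an event of no-offer probability $a$. We use two facts.

The first is a classical formula of Chebyshev (see Achieser, 1956). For $c>1$, the least uniform error of a polynomial of degree at most $k$ approximating $1/(x+c)$ on $[-1,1]$ is $(c-\sqrt{c^2-1})^k/(c^2-1)$. With $x=2a-1$ and $c=\coth(b/2)$, we have
$$f=\frac{\kappa}{\kappa-1}-\frac{c^2-1}{2(x+c)},\qquad c-\sqrt{c^2-1}=t .$$
Consequently
$$\min_{\deg P\le k}\ \max_{[0,1]}|f-P|=\tfrac12t^k.\tag{4}$$

The second concerns the Lagrange basis $L_i(x)=\sum_jL_{ij}x^j$ for the nodes $0,1/m,\dots,1$. Its product formula gives $\sum_j|L_{ij}|\le(2m)^m/(i!\,(m-i)!)$. Summing over $i$,
$$\sum_{i,j}|L_{ij}|\le(4e)^m\le11^m.\tag{5}$$

**Lemma 3 (The floor is attained for every entry).** *For each entry, one can compute from $k$ no-offer weeks a finite sum $\Phi(\beta)=\sum_x\phi_xe^{\beta x}$, with frequencies $x\in[0,kb]$ and $\sum_x|\phi_x|\le C_b^k$, such that for every type*
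$$\big|\mathbb E[\Phi(\beta)\mid\theta]-q_{\theta,g}(h)\big|\le\tfrac12t^k .$$

*Proof.*

*Step 1: reduction to one prize.* Put $\alpha(z)=(e^{\beta g(z)}-1)/(\kappa-1)\in[0,1]$, $a=p(\alpha)$ and $\bar h=h-\frac12$. Define $h_1=p(\bar h\alpha)/a$ and $h_0=p(\bar h(1-\alpha))/(1-a)$, with $0/0=0$. Both lie in $[-\frac12,\frac12]$. Since $e^{\beta g}=\kappa\alpha+(1-\alpha)$,
$$q_{\theta,g}(h)=\tfrac12+h_1f(a)+h_0\big(1-f(a)\big).$$

*Step 2: two polynomials.* Let $P$ attain (4) and put $E=f-P$. Let $\lambda$ be the affine function with $\lambda(0)=E(0)$ and $\lambda(1)=-E(1)$. Set $P_1=P+\lambda$ and $P_0=1-P+\lambda$. Then $P_1(0)=0$ and $P_0(1)=0$. On $[0,1]$,
$$|f-P_1|+|1-f-P_0|=|E-\lambda|+|E+\lambda|=2\max\{|E|,|\lambda|\}\le t^k .$$
So $\frac12+h_1P_1(a)+h_0P_0(a)$ is within $\frac12t^k$ of $q_{\theta,g}(h)$.

*Step 3: an unbiased estimate of this quantity.* Write $P_1(a)=\sum_{i=1}^kP_{1i}a^i$ and $P_0(a)=\sum_{i=1}^kP_{0i}(1-a)^i$. The statistic
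$$\Phi(\beta)=\tfrac12+\bar h(Z_1)\sum_{i=1}^k\Big[P_{1i}\prod_{l\le i}\alpha(Z_l)+P_{0i}\prod_{l\le i}\big(1-\alpha(Z_l)\big)\Big]$$
has conditional mean $\frac12+h_1P_1(a)+h_0P_0(a)$.

Both polynomials are bounded by $2$ on $[0,1]$, so by (5) each has absolute coefficient sum at most $2\cdot11^k$. As a function of $\beta$, each factor $\alpha(Z_l)$ or $1-\alpha(Z_l)$ is an exponential sum with frequencies in $[0,b]$ and absolute coefficient sum at most $\coth(b/2)$. Expanding the products gives the stated form. ∎

**Proof of Theorem 2(i).** If $\beta$ is known, use $\Phi(\beta)$, which is bounded by $C_b^k$. Otherwise, set the pilot tier at the larger score of two further no-offer weeks.

*Step 1: the pilot's response curve.* The no-offer probability of exceeding this tier has density $2(1-a)$. A prize $s$ is therefore won with probability $\Psi(\beta s)$ given the type, where for $y=e^x$,
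$$\Psi(x)=\int_0^1\frac{2a(1-a)\,y}{1+(y-1)a}\,da=\frac{y\,(y^2-1-2xy)}{(y-1)^3}.$$
Let $B(x)=x/(e^x-1)=\sum_jB_jx^j/j!$ generate the Bernoulli numbers. Differentiation shows that $\Psi=1+B'-B''$. Write $\Psi(x)=\sum_j\psi_jx^j$. Then $\psi_0=1/3$, and $j!\,\psi_j=B_{j+1}-B_{j+2}$ for $j\ge1$.

Exactly one of these two Bernoulli numbers is nonzero, and $|B_{2i}|\ge2(2i)!/(2\pi)^{2i}$ for $i\ge1$. Also $\Psi$ is holomorphic for $|x|<2\pi$. Hence
$$(2\pi)^{-(j+2)}\le|\psi_j|\le C\,6^{-j}.\tag{6}$$

*Step 2: estimating an exponential.* Let $\bar s=\min\{b,1/4\}$ and $s_i=\bar s\,i/m$ for $0\le i\le m$. For $x\ge0$ define
$$d_i(x)=\sum_{j=0}^mL_{ij}\,\frac{(x/\bar s)^j}{j!\,\psi_j}.$$
Lagrange interpolation is exact on monomials, so $\sum_id_i(x)\,\psi_js_i^j=x^j/j!$ for $j\le m$. By (5) and (6), $\sum_i|d_i(x)|\le40\cdot11^me^{2\pi x/\bar s}$.

For $\beta\in[0,1]$, the Taylor terms of order above $m$ sum in absolute value to at most $C\,24^{-m}$ for $\Psi(\beta s_i)$, and to at most $2^{-m}e^{2x}$ for $e^{\beta x}$. Therefore
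$$\Big|\sum_id_i(x)\Psi(\beta s_i)-e^{\beta x}\Big|\le C\,2^{-m}e^{2\pi x/\bar s}.$$

*Step 3: the statistic.* Draw $i$ uniformly from $\{0,\dots,m\}$, offer the prize $s_i$, and record the award indicator $I$. With the coefficients of Lemma 3, put
$$\widehat\tau=(m+1)\,I\sum_x\phi_x\,d_i(x).$$
Given the type and the $k$ weeks defining $\Phi$, its mean is within $C_b^k\,2^{-m}$ of $\Phi(\beta)$. Take $m=\lceil C_b(k+\log(1/\varepsilon))\rceil$ with a large enough constant. The bias is then at most $\frac12t^k+\varepsilon/2$, and $|\widehat\tau|\le(2^k/\varepsilon)^{C_b}$. The median of means completes the proof. ∎

## C Lower bounds for adaptive trials

Let $\Pi_0$ be a population with finitely many types. Let $\varphi_1,\dots,\varphi_M$ be $\{-1,1\}$-valued functions of the type, each with mean zero under $\Pi_0$. Define the populations $\Pi_j^\pm=(1\pm\varphi_j)\Pi_0$. For a given trial, let $\mathbb P_0$ and $\mathbb P_j^\pm$ be the laws of its transcript, including its random seed. For rider $i$ put
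$$m_{ij}=\mathbb E_0[\varphi_j(\theta_i)\mid\text{transcript}].$$

**Lemma 4.** *Suppose $\sum_{i,j}m_{ij}^2\le M/324$ almost surely.*

*(a) Suppose entry $j$ has values $\tau_j\pm\Delta_j$ under $\Pi_j^\pm$. Then for some $j$ and one of the two signs, its estimate errs by at least $|\Delta_j|$ with probability at least $1/3$.*

*(b) If $M\ge2$ and the trial selects an index, then for some $j$ it fails to select $j$ with probability at least $1/3$ under $\Pi_j^+$.*

*Proof.*

*Step 1: likelihood ratios.* The likelihood of a transcript is a product of one factor per rider and of design factors that do not involve the types. Under $\mathbb P_0$, the types are therefore independent given the transcript. This implies
$$\mathcal L:=\frac{d\mathbb P_j^\pm}{d\mathbb P_0}=\prod_i(1\pm m_{ij}).$$
It also implies $\mathbb E_0[m_{ij}m_{i'j}]=\mathbb E_0[\varphi_j(\theta_i)\varphi_j(\theta_{i'})]=0$ for $i\ne i'$.

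*Step 2: total variation.* Let $S_j=\sum_im_{ij}^2$ and $v_j=\mathbb E_0S_j$. We claim that
$$(1-\mathcal L)_+\le\Big|\sum_im_{ij}\Big|+2\sqrt{S_j}.$$
This is clear if $S_j\ge1/4$. Otherwise every $|m_{ij}|\le1/2$, and the inequality $\log(1+x)\ge x-x^2$ gives $1-\mathcal L\le-\log\mathcal L\le|\sum_im_{ij}|+S_j$.

By Step 1, $\mathbb E_0(\sum_im_{ij})^2=v_j$. Taking expectations in the claim gives $\mathrm{TV}(\mathbb P_0,\mathbb P_j^\pm)\le3\sqrt{v_j}$.

*Step 3: conclusions.* The average of the $v_j$ is at most $1/324$. So some $j$ has $\mathrm{TV}(\mathbb P_j^+,\mathbb P_j^-)\le1/3$. The events of erring by less than $|\Delta_j|$ under the two signs are disjoint, so one of them has probability at most $2/3$ under its own population. This proves (a).

The average over $j$ of $\mathbb P_j^+(\text{select }j)$ is at most $1/M+1/6\le2/3$. This proves (b). ∎

In both constructions below, $\beta=1$. The trajectory also contains a score that is uniform on $[0,1]$ and independent of everything else under $p$, so (A2) holds.

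Consider a rider observed under plans $g_1,g_2,\dots$ with outcomes $z_1,z_2,\dots$. Her posterior under $\mathbb P_0$ is
$$\pi(\theta)\ \propto\ \Pi_0(\theta)\prod_l\frac{p(z_l)}{p(e^{g_l})},$$
where $p(z)$ denotes the density. Let $\pi'\propto\Pi_0\prod_lp(z_l)$ be the same expression without the denominators. If $e_0$ of her weeks carry an offer, then $e_0$ denominators lie in $[1,e^H]$ and the others equal one. Hence
$$\frac{d\pi}{d\pi'}\le e^{e_0H}.\tag{7}$$

**Proof of Theorem 2(ii).**

*Step 1: a hidden sign.* By the alternation theorem, the error $f-P$ in (4) takes the values $\pm\frac12t^k$ with alternating signs at $k+2$ points $x_0<\dots<x_{k+1}$. The divided-difference weights $1/\prod_{l\ne i}(x_i-x_l)$ also alternate in sign, and they annihilate polynomials of degree at most $k$. Let $\nu$ be the probability law proportional to their absolute values, and let $\varphi=\operatorname{sign}(f-P)$ on its support. Then
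$$\mathbb E_\nu[\varphi(a)a^i]=0\quad(0\le i\le k),\qquad\mathbb E_\nu[\varphi f]=\tfrac12t^k.\tag{8}$$

*Step 2: the populations.* Under $\Pi_0$, a rider draws $a_1,\dots,a_M$ independently from $\nu$. Without an offer she is active on day $j$ with probability $a_j$, independently across days. Put $\varphi_j=\varphi(a_j)$.

Her award probability under plan $j$ is $f(a_j)$. By (8), passing to $\Pi_j^\pm$ moves its population mean by $\pm\frac12t^k$. It leaves the other award probabilities and all no-offer attendance rates unchanged. In particular, under $\Pi_j^+$ the uplift of plan $j$ exceeds every other uplift by $\frac12t^k$.

*Step 3: information from one rider.* The law $\pi'$ is a product over days. Each factor is $\nu$ reweighted by a polynomial of degree at most $k$. By (8), the $\varphi_j$ are independent fair signs under $\pi'$.

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Pinsker's inequality and (7) then give, for rider $i$,
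$$\sum_jm_{ij}^2\le2\,\mathrm{KL}(\pi\Vert\pi')\le2e_0H .$$
Summing over riders gives $\sum_{i,j}m_{ij}^2\le2NH\le M/324$. Lemma 4 proves both claims. ∎

**Proof of Theorem 3.**

*Step 1: the populations.* Put $r=k+1$. Under $\Pi_0$, a rider draws $r$ independent uniform attendance patterns $z^1,\dots,z^r\in\{0,1\}^n$. In a no-offer week she follows $z^l$ for a uniformly chosen label $l$. We reveal the label to the trial, which can only help it. For each of the $M_w$ windows define
$$\chi_W(z)=(-1)^{\sum_{d\in W}z_d},\qquad\varphi_W=\prod_{l=1}^r\chi_W(z^l).$$

*Step 2: information from one rider.* Under $\pi'$, the patterns with observed labels are fixed and the others are independent and uniform. At least one label is unobserved, so the $\varphi_W$ are orthonormal and have mean zero under $\pi'$.

A rider who receives no offer has $\pi=\pi'$, and hence $m_{iW}=0$. For any other rider, Bessel's inequality and (7) give
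$$\sum_Wm_{iW}^2\le\mathbb E_{\pi'}\Big(\frac{d\pi}{d\pi'}\Big)^2\le e^{kH}.$$
At most $N$ riders receive an offer, so $\sum_{i,W}m_{iW}^2\le Ne^{kH}\le M_w/324$.

*Step 3: the change in the award probability.* Let $A_W$ be the majority event, with $|W|=2u+1$. For a uniform pattern put $\gamma=\mathbb E[\chi_W\mathbf 1_{A_W}]=-\mathbb E[\chi_W\mathbf 1_{A_W^c}]$. An alternating binomial sum gives
$$|\gamma|=2^{-(2u+1)}\binom{2u}u\ge\frac1{3\sqrt{|W|}}\ge\frac1{3\sqrt w}.$$
If $j$ of the rider's patterns lie in $A_W$, her award probability is $f(j/r)$. So passing to $\Pi_W^\pm$ moves its population mean by $\pm\Delta_W$, where
$$\Delta_W=\gamma^r\sum_{j=0}^r(-1)^{r-j}\binom rjf(j/r).$$
Put $x=(\kappa-1)/r$, so that $f(j/r)=\frac\kappa{\kappa-1}\big(1-\frac1{1+jx}\big)$. Partial fractions give
$$\sum_{j=0}^r\binom rj\frac{(-1)^j}{1+jx}=\prod_{j=1}^r\frac{jx}{1+jx}\ge\frac{r!}{r^r}\Big(\frac{\kappa-1}\kappa\Big)^r\ge\Big(\frac{1-e^{-b}}e\Big)^r .$$
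Since $3e<9$, we obtain $|\Delta_W|\ge\big((1-e^{-b})/(9\sqrt w)\big)^{k+1}$. Lemma 4(a) completes the proof. ∎

## D Ladders without the logit form: proof of Proposition 1

*Step 1: the pilot.* For an integer $K\ge d+1$, let $\Gamma$ be the set of points of the simplex whose coordinates are positive multiples of $1/K$. Then $|\Gamma|\le K^d$, and every point of the simplex is within $C_d/K$ of $\Gamma$ in $\ell_1$.

For each rider, draw $(a',R')$ uniformly from $\Gamma\times\mathcal R$. Sort the scores of $K^2-1$ of her no-offer weeks. Cut the score line at the order statistics of ranks $K^2(a'_0+\dots+a'_j)$ for $0\le j<d$. Offer the prizes $R'$ on the resulting cells, and record the index $I$ of the cell she reaches.

By (A2), the no-offer probabilities $a''$ of these cells have the Dirichlet law with parameter $K^2a'$. In particular, $\mathbb E[\|a''-a'\|_1\mid a']\le(d+1)/K$.

*Step 2: the statistic.* Fix a ladder $(A_0,\dots,A_d;R)$ with no-offer probabilities $a$, and an outcome $h$. Take $K^2$ other no-offer weeks. Let $\widehat a$ be a point of $\Gamma$ nearest to their cell frequencies. Let $\widehat h_j$ be the mean of $h$ over those weeks that fall in $A_j$, or zero if there are none. Put
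$$\widehat\tau=|\Gamma|\,|\mathcal R|\ \mathbf 1\{a'=\widehat a,\ R'=R\}\ \widehat h_I .$$
Its second moment is at most $|\mathcal R|K^d$.

*Step 3: bias.* Given the rider, the mean of $\widehat\tau$ is $\mathbb E\sum_j\psi_j(a'',R)\,\widehat h_j$, where $a''$ is now Dirichlet with parameter $K^2\widehat a$. Since $\mathbb E\|a''-a\|_1\le C_d/K$, replacing $a''$ by $a$ changes this mean by at most $LC_d/K$.

Next, $\mathbb E\widehat h_j=p(h\mid A_j)\big(1-(1-a_j)^{K^2}\big)$ when $a_j>0$. Moving the mass $a_j$ to another coordinate shows that $\psi_j(a,R)\le2La_j$. As $a_j(1-a_j)^{K^2}\le K^{-2}$, empty cells add at most $2L(d+1)/K^2$ to the bias.

Taking $K=\lceil C_{d,L}/\varepsilon\rceil$ makes the total bias at most $\varepsilon/2$. The median of means completes the proof. ∎
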